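\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\HY}{\mathbb{HY}^{f,g}}

\begin{document}

\title{Large phylogenies with long branches:\\
The exact sequence-length threshold and the error curve below it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in phylogenetics is how many sites are needed to infer a tree with $n$ leaves. Mossel, Roch and Sly showed that $O(\log n)$ sites can suffice beyond the Kesten-Stigum bound. Their theorem concerns homogeneous trees with branch lengths between $f>0$ and $g<\ln 2$, under the $q$-state symmetric model with $q$ large.

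Under the same hypotheses, we show that the sequence-length requirement is $(1+o(1))\ln n/I$, where $I=I(q,f,g)$ is a minimal Chernoff information. We also determine how much can be learned from shorter sequences. With $\alpha\ln n$ sites and $C_0/\ln q\le\alpha\le 1/I$, the minimax expected number of missed splits is $n^{1-\alpha I+o(1)}$. For $\alpha<1/\ln q$ almost all splits are missed. The upper bounds are attained in polynomial time. As $q\to\infty$ and then $f\to0$, we find $I\sim 2f(2-e^g)^4(2e^g-1)$.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In the usual statistical formulation of phylogenetics, $k$ sites evolve independently down an unknown binary tree and only the states at the $n$ leaves are seen. We work with the $q$-state symmetric (Potts) model, where an edge of length $\tau$ transmits a state with probability $e^{-\tau}$ and otherwise redraws it uniformly. The lengths are unknown and lie in an interval $[f,g]$. The question is how much of the tree the $k$ sites reveal.

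\paragraph{Reconstruction thresholds.}
The answer depends on whether deep ancestral states can be estimated when the tree is known. Linear estimators succeed below the Kesten-Stigum (KS) bound $g=\ln\sqrt2$ and fail above it~\cite{MP}. Mossel~\cite{M01} showed that nonlinear estimators succeed for any $g<\ln2$ once $q$ is large. Above $\ln 2$, all estimators fail for every $q$.

\paragraph{Steel's Conjecture.}
Steel predicted that $O(\log n)$ sites determine the tree whenever ancestral states can be estimated. Below the KS bound this was proved for homogeneous trees by Mossel~\cite{M04}, and then for more general trees, models and methods~\cite{DMR,R10,MHR,RS}. Mossel and Steel~\cite{MS} proved it for $g<\ln2$ when the alphabet is infinite. The closest work to ours is that of Mossel, Roch and Sly~\cite{MRS}, who crossed the KS bound with a finite alphabet: for $0<f<g<\ln2$ and $q$ large, homogeneous trees can be reconstructed from $O(\log n)$ sites.

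These theorems give the order of magnitude needed for exact recovery. Two questions remain.
\begin{itemize}
\item What is the constant in front of $\log n$? Counting gives a lower bound of order $1/\ln q$, whereas the guarantee for the root estimator of~\cite{MRS} gets worse as $q$ grows.
\item How much of the tree can be recovered when there are too few sites to recover all of it?
\end{itemize}

\paragraph{Our contributions.}
We address both questions under the hypotheses of~\cite{MRS}.
\begin{itemize}
\item Exact recovery has a sharp threshold at $k=\ln n/I$. The constant $I$ stays bounded away from $0$ and $\infty$ as $q$ grows, and we compute it asymptotically.
\item Below the threshold, the minimax expected number of missed splits is $ne^{-(I+o(1))k}$. This holds down to $k=C_0\log_q n$, within a constant factor of the point where almost nothing can be recovered. Thus recovering all splits takes of order $\ln q$ times as many sites as recovering almost all of them.
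\end{itemize}

Chernoff-type thresholds and exponential error rates are known for block models~\cite{AS,ZZ}, and error exponents are known for fully observed trees~\cite{TATW}. Our algorithm keeps the level-by-level scheme and the ``extra edge'' view of estimation errors from~\cite{M04,MRS}, and uses Hoeffding's relative entropy test~\cite{H}. Our root estimator looks for a state that appears on both sides of a vertex, an idea found in~\cite{M01,MS,Lee}.

To get the exact constant we must show that a crude root estimator, applied far enough down the tree, loses no information. Results of this type are known inside the KS phase~\cite{MNS,YP,GP}. Beyond it, Lee~\cite{Lee} proved one in which $q$ tends to infinity with the depth. Proposition~\ref{prop:noise} gives the version we need, for fixed $q$ and unequal lengths.

\paragraph{Organization.}
Section~\ref{sec:def} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:const} evaluates the constant.

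\section{Definitions and Results}\label{sec:def}

\subsection{Basic Definitions}

\noindent\textbf{Phylogenies.} Fix $0<f\le g<\ln2$.
\begin{definition}[Homogeneous Phylogeny]
A \emph{phylogeny} is a rooted complete binary tree with $n=2^h$ leaves labeled by $[n]$ and with edge lengths $\tau_e\in[f,g]$. The set of phylogenies is $\HY$. A \emph{random phylogeny} has a uniformly random labeling and independent lengths, uniform in $[f,g]$.
\end{definition}
Depths are counted from the root $\rho$ and heights from the leaves. A \emph{subtree} is a vertex with all its descendants, viewed as a leaf-labeled tree without lengths. Its leaf set is a \emph{clade}.

\medskip\noindent\textbf{Model of sequence evolution.}
\begin{definition}[Symmetric Model]
At each site, every edge $e$ is independently \emph{open} with probability $\theta_e=e^{-\tau_e}$. Each open cluster receives an independent state from the uniform law $U$ on $[q]$. The state of $v$ is $\sigma_v$. Two vertices are \emph{joined} if they lie in the same cluster.
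\end{definition}

\noindent\textbf{Phylogenetic reconstruction.}
An estimator sees the leaf states at $k$ independent sites and returns an unrooted binary tree on $[n]$. Its \emph{loss} is the number of splits of the true tree that it misses, that is, half the Robinson-Foulds distance. The loss is at most $n-3$, and it vanishes exactly when the unrooted topology is correct.

The Chernoff information of two laws on a finite set is
\[
\Ch(P,P')=-\ln\min_{0\le s\le1}\sum_xP(x)^{1-s}P'(x)^s .
\]
\begin{definition}[Critical Information]
Let $P_T^\bullet$ be the joint law of the root state and the leaf states of $T$ at one site. We set
\[
I=I(q,f,g)=\inf\Ch(P^\bullet_T,P^\bullet_{T'}),
\]
over all pairs $T,T'\in\HY$, of any size, with the same leaves and different rooted topologies.
\end{definition}

We write $\KL$ for relative entropy. Besides the chain rule and Pinsker's inequality, we use two facts about laws on a finite set $\Omega$~\cite[Chapter 11]{CT}. First, the empirical law $\hat P$ of $k$ samples from $P$ satisfies
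\begin{equation}\label{eq:types}
\prob[\KL(\hat P\|P)>x]\le(k+1)^{|\Omega|}e^{-kx}.
\end{equation}
Second, Chernoff's theorem states that $\sum\min(P^{\otimes k},P'^{\otimes k})=e^{-(\Ch(P,P')+o(1))k}$.

\subsection{Our Results}

Throughout, $k=\lceil\alpha\ln n\rceil$ with $\alpha>0$ fixed.

\paragraph{Positive result.}
\begin{theorem}[Optimal Reconstruction beyond the KS Bound]\label{thm:upper}
Let $0<f\le g<\ln2$. There are $C_0=C_0(g)$ and $q_0=q_0(f,g)$ such that the following hold for all $q\ge q_0$, uniformly over $\HY$.
\begin{enumerate}
\item[(a)] If $\alpha>1/I$, a polynomial-time algorithm recovers the unrooted topology with probability $1-o(1)$.
\item[(b)] If $C_0/\ln q\le\alpha\le1/I$ and $\eps>0$, a polynomial-time algorithm has expected loss $O(n^{1-\alpha I+\eps})$.
\end{enumerate}
\end{theorem}

\paragraph{Negative result.} The matching bounds hold even for a random tree.
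\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $q\ge2$, and apply any estimator to a random phylogeny.
\begin{enumerate}
\item[(a)] If $\alpha I<1$, the probability of recovering the unrooted topology tends to $0$.
\item[(b)] The expected loss is at least $n^{1-\alpha I-o(1)}$.
\item[(c)] If $\alpha<1/\ln q$, the expected loss is $(1-o(1))n$.
\end{enumerate}
\end{theorem}

\paragraph{The constant.}
\begin{theorem}[Value of $I$]\label{thm:const}
We have $I\le2f$ for all $q$, and $\liminf_{q\to\infty}I\ge(2-e^g)^4(1-e^{-2f})$. As $f\to0$ with $g$ fixed, both $\liminf_{q\to\infty}I$ and $\limsup_{q\to\infty}I$ equal
\[
(1+o(1))\,2f\,(2-e^g)^4(2e^g-1).
\]
\end{theorem}

\begin{remark}[Scope]
When $f<g$, a random phylogeny has all its lengths in $(f,g)$, so the bounds also match on the class used in~\cite{MRS}. As in the theorem proved there, trees are homogeneous and $q$ is large. We make no claim about other tree shapes, and we do not determine the loss for $1/\ln q\le\alpha<C_0/\ln q$.
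\end{remark}

\section{Upper Bound for Large $q$}\label{sec:upper}

We use the constants
\[
\theta=e^{-g},\quad\theta_+=e^{-f},\quad b=2-e^g,\quad a=b/\theta=b(2-b),\quad\eta=b^2/2,\quad\eps_d=(1-\eta b^2)^d .
\]
For percolation with parameter $\theta$ on the infinite binary tree, $a$ is the probability that the root is joined to infinity, and $b$ is the probability that this happens through a given child. Also, $b$ is the fixed point of the contraction
\begin{equation}\label{eq:up}
u\mapsto\theta\,(b+(1-b)u),
\end{equation}
which describes connections through the parent of a vertex.

\subsection{Root Estimator}

\paragraph{Symmetry.}
Let $z\in[q]$ be a function of the leaf states below $v$ that commutes with permutations of $[q]$. Given $\sigma_v$, it is independent of the rest of the tree and has law $c\,\delta_{\sigma_v}+(1-c)U$ for some $c\in[-1/(q-1),1]$. We call $c$ its \emph{strength}. If $c\ge0$, we treat $z$ as the state at the end of an extra edge at $v$, open with probability $c$.

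For such functions $z_i$ on disjoint subtrees, the \emph{correlation} $c_{ij}=(q\prob[z_i=z_j]-1)/(q-1)$ is the product of the two strengths and of the $\theta_e$ on the connecting path. So for a quartet with split $12|34$,
\begin{equation}\label{eq:four}
c_{13}c_{24}=c_{14}c_{23}=\vartheta^2c_{12}c_{34},
\end{equation}
where $\vartheta\le\theta_+$ is the product of the $\theta_e$ on the internal path.

The \emph{pattern} of a set of leaves is its partition according to state. The pattern of a clade is independent of the state at its root and of all states outside its subtree.

A \emph{relaxed phylogeny} is defined like a phylogeny, except that pendant edges may have any $\theta_e\in[\eta\theta,\theta_+]$. Equivalently, it is a phylogeny whose leaves are seen through extra edges with parameters in $[\eta,1]$.

\begin{lemma}[Percolation]\label{lem:perc}
Take a complete binary tree of height $d$ with all $\theta_e\ge\theta$. Let its leaves be \emph{live} independently, each with probability at least $a$, and let $Z$ count the live leaves joined to the root. Then $\prob[Z\ge1]\ge a$ and $\E[(1-\eta)^Z;Z\ge1]\le\eps_d$.
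\end{lemma}
\begin{proof}
Put $A=\prob[Z\ge1]$ and $A'=1-\E(1-\eta)^Z$. We show by induction that $A\ge a$ and $A'\ge\xi_dA$, where $\xi_0=\eta$ and $\xi_{d+1}=\xi_d+\xi_d(1-\xi_d)b^2$. At height $d+1$, let $x,y\ge b$ be the probabilities of reaching a live leaf through the two children. Then $A=x+y-xy\ge a$ and
\[
A'\ge\xi_dx+\xi_dy-\xi_d^2xy=\xi_dA+\xi_d(1-\xi_d)xy\ge\xi_{d+1}A.
\]
Finally, at height $d$ we have $A-A'\le1-\xi_d\le\eps_d$.
\end{proof}

\paragraph{The estimator.}
Fix $\ell$ with $\eps_{\ell-1}\le b/8$. In any leaf-labeled complete binary tree, order siblings by their smallest labels. We define a \emph{list} $S_v$ and an \emph{estimate} $\bar\sigma_v$ recursively. At a leaf, both consist of the observed state. If $v$ has height $i\ge1$, then $S_v$ lists the estimates at the descendants of $v$ of height $\ell\max\{0,\lfloor i/\ell\rfloor-1\}$. It has fewer than $4^\ell$ entries. The estimate $\bar\sigma_v$ is the first entry whose value occurs in both halves of $S_v$, or simply the first entry if there is none. No branch lengths are used.

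\begin{lemma}[Strength Independent of $q$]\label{lem:est}
Let $q$ be large in terms of $g$ and $\ell$. Let $v$ be a vertex of a phylogeny, or a vertex of height at least $\ell$ in a relaxed phylogeny. Then $\bar\sigma_v$ has strength at least $\eta$, and $v$ is joined to an entry of $S_v$ with probability at least $a-\eps_\ell$.
\end{lemma}
\begin{proof}
This is trivial at a leaf. Otherwise, by induction, the entries hang from extra edges with parameters at least $\eta$. They lie at least $\ell$ levels below $v$ unless they are exact leaf states. Lemma~\ref{lem:perc} gives the second claim. It also shows that $v$ is joined to entries in both halves with probability at least $(b-\eps_{\ell-1})^2\ge3b^2/4$. In that case $\bar\sigma_v=\sigma_v$, unless two entries in different clusters agree, which has probability at most $16^\ell/q$. So the strength is at least $3b^2/4-(16^\ell+1)/q\ge\eta$.
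\end{proof}

If $j_0$ is a multiple of $\ell$, the estimates at height $j_0$ are therefore distributed as the leaves of a relaxed phylogeny. Running the recursion on that relaxed phylogeny reproduces the original lists and estimates at all heights from $j_0+\ell$ on.

\paragraph{Noise at the leaves.}
Beyond the KS bound, heavy noise at the leaves destroys all information about the root~\cite{JM}. We show that noise of the level produced by our estimator costs nothing in the limit.

\begin{proposition}[Irrelevance of Deep Noise]\label{prop:noise}
Let $y$ denote the leaf states and $\sigma_{(d)}$ the states at depth $d$. Put
\[
\Delta_d=\sup\E\big\|\prob[\sigma_\rho\in\cdot\mid\sigma_{(d)}]-\prob[\sigma_\rho\in\cdot\mid y]\big\|_1,
\]
over relaxed phylogenies of height at least $d$. If $q$ is large in terms of $f,g$, then $\Delta_d\to0$ as $d\to\infty$.
\end{proposition}
\begin{proof}
We find $m,m'$ such that $\Delta_d\le\Delta_{d-m}/2$ for all $d\ge m+m'+\ell$. Put $c_0=1-\theta_+$. In this proof, constants $C$ depend only on $f$.

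\emph{Step 1: one subtree at a time.} Starting from $y$, reveal the depth-$d$ states below the depth-$m$ vertices, one vertex $v$ after another. At the turn of $v$, let $\omega$ be the current observation outside its subtree. Let $\mu',\mu$ be the posteriors of $\sigma_v$ given the observations inside, before and after the turn. Then $\E\|\mu-\mu'\|_1\le\Delta_{d-m}$. Define
\[
p(z)=\prob[\sigma_v=z\mid\omega],\qquad
\psi(z)=\big\|\prob[\sigma_\rho\in\cdot\mid\sigma_v=z,\omega]-\prob[\sigma_\rho\in\cdot\mid\omega]\big\|_1,\qquad
\kappa_v=\E\langle p,\psi\rangle .
\]
Note that $p\ge c_0/q$. The full posteriors of $\sigma_v$ are $\tilde\mu=p\mu/\langle p,\mu\rangle$ and $\tilde\mu'=p\mu'/\langle p,\mu'\rangle$, and the root posterior moves by at most $\langle|\tilde\mu-\tilde\mu'|,\psi\rangle$. Given the inside observations, $\omega$ has density $q\langle p,\mu\rangle$ with respect to its marginal law. Moreover,
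\[
\langle p,\mu\rangle(\tilde\mu-\tilde\mu')=p(\mu-\mu')-\tilde\mu'\langle p,\mu-\mu'\rangle .
\]
So the conditional expectation of the move is at most
\[
\sum_z|\mu(z)-\mu'(z)|\;q\,\E_\omega\Big[p(z)\Big(\psi(z)+\sum_{z'}\tilde\mu'(z')\psi(z')\Big)\Big].
\]
By symmetry, $q\E[p(z)\psi(z)]=\kappa_v$, and $q(q-1)\E[p(z)p(z')\psi(z')]\le\kappa_v$ for $z'\ne z$. Use $\tilde\mu'(z)\le1$ for the term $z'=z$ and $\tilde\mu'(z')\le qp(z')\mu'(z')/c_0$ for the others. This gives
\begin{equation}\label{eq:contract}
\Delta_d\le(2+2/c_0)\,\Delta_{d-m}\,\sup\sum_v\kappa_v ,
\end{equation}
where the supremum is again over trees.

\emph{Step 2: reduction to a path.} For a nonnegative matrix $A$, let $\dep(A)$ be the entrywise $\ell^1$ distance from $A$ to the rank-one matrix with the same row and column sums. This function is homogeneous and $4$-Lipschitz. It does not increase when Markov kernels are applied separately to the two coordinates. We have $\kappa_v=\sum_\omega\dep(A_\omega)$, where $A_\omega(z,z')=\prob[\sigma_v=z,\sigma_\rho=z',\omega]$.

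Let $v=w_0,w_1,\dots,w_m=\rho$ be the path to the root, with edges $e_1,\dots,e_m$. For $i\ge1$, call $w_i$ \emph{marked} if it is joined to depth $m+m'$ through its side branch. Let $N$ be the event that no two marked vertices are joined, and let $A^N_\omega$ be the part of $A_\omega$ coming from $N$.

Let $L_i$ be the set of values of the estimates at depth $m+m'$ in the $i$-th side branch. Call the outcome \emph{bad} if some marked $w_i$ has $\sigma_{w_i}\notin L_i$, or if some $L_i$ shares a value other than $\sigma_{w_i}$ with another $L_{i'}$. By Lemmas~\ref{lem:perc} and~\ref{lem:est}, and by symmetry among the states other than $\sigma_{w_i}$,
\[
\prob[\text{bad}]\le m\eps_{m'}+m^24^{m+m'}/(q-1).
\]
If the $L_i$ are disjoint, then $N$ holds or the outcome is bad. Otherwise choose, as a function of $\omega$, an index $i$ and a shared value $z\in L_i$. Then $\sigma_{w_i}=z$ or the outcome is bad, and the part of $A_\omega$ with $\sigma_{w_i}=z$ has rank one by the Markov property. Hence
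\begin{equation}\label{eq:kappa}
\kappa_v\le\sum_\omega\dep(A_\omega^N)+4\prob[\text{bad}].
\end{equation}

Let $\omega_i$ be the observation in the $i$-th side branch. Put $\beta_i=\prob[w_i\text{ marked}\mid\omega_i]\le\theta_+$, and let $\nu_i$ be the law of $\sigma_{w_i}$ given $\omega_i$ and a mark at $w_i$. An unmarked branch carries no information about $\sigma_{w_i}$. Therefore $A^N_\omega=G\prod_i\prob[\omega_i]$, where $G$ is the law of the two end states, restricted to $N$, in the following experiment. Mark each $w_i$ with probability $\beta_i$ and open each $e_i$ with probability $\theta_{e_i}$, all independently. Then draw the state of each open segment from $\nu_i$ if it contains the marked vertex $w_i$, and from $U$ if it has no mark.

\emph{Step 3: the path.} We claim that
\begin{equation}\label{eq:path}
\dep(G)\le Cm^2\Pi,\qquad\text{where }\Pi=\prod_i\theta_{e_i}(1-\beta_i).
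\end{equation}
Number the items $e_1,w_1,\dots,e_m,w_m$ from $1$ to $2m$. Call closed edges and marked vertices \emph{active}. Each item is inactive with probability at least $c_0$, and $\Pi$ is the probability that all are inactive. Let $G_0(i,j)$ be the probability that $N$ holds and the first and last active items are $i$ and $j$, with a dummy index if there are none.

If $N$ holds and at least two items are active, some edge is closed. The end states are then drawn independently, from laws determined by $i$ and by $j$ respectively. Fewer than two items are active with probability at most $Cm\Pi$. So it suffices to bound $\dep(G_0)$. As $G_0$ and its rank-one counterpart have equal mass, it is enough to show that no entry of $G_0$ exceeds its counterpart by more than $C\Pi$. For the dummy entry, and for $j\le i+2$, the entry itself is at most $\Pi/c_0^3$.

Let $j\ge i+3$. Scan the items in order, in state $1$ if the latest active item is a vertex and in state $0$ otherwise, and kill the scan when $N$ is violated. The transition matrices for an edge and for a vertex are
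\[
\begin{pmatrix}1&0\\1-\theta_e&\theta_e\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\beta&\beta\\0&1-\beta\end{pmatrix}.
\]
Let $B$ be their product over the items strictly between $i$ and $j$; the products below are over the same items. Let the row vector $\bar u$ be the subprobability law of the scan after item $i$, and $u$ its part on which $i$ is the first active item. Let the column vector $\bar x$ give the probabilities of surviving items $j,\dots,2m$, and $x$ its part on which $j$ is the last active item. The excess of the entry is
\[
uBx-\frac{(uB\bar x)(\bar uBx)}{\bar uB\bar x}=\frac{\det(u;\bar u)\,\det B\,\det(x,\bar x)}{\bar uB\bar x}.
\]
Here $\det B=\prod\theta_e\prod(1-\beta)^2$. The other two determinants have absolute values at most $\|u\|_1\|\bar u\|_1$ and $\|x\|_\infty\bar x(0)$. By leaving the intermediate vertices unmarked and closing one intermediate edge, we get $\bar uB\bar x\ge c_0\|\bar u\|_1\bar x(0)\prod(1-\beta)$. So the excess is at most $c_0^{-1}\|u\|_1\|x\|_\infty\prod\theta_e\prod(1-\beta)\le\Pi/c_0^3$. This proves~\eqref{eq:path}.

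\emph{Step 4: summing over $v$.} The mean of $\Pi$ over independent $\omega_i$ is the probability that the path to $v$ is open and unmarked. Call a depth-$m$ vertex live if it is joined downward to depth $m+m'$, which has probability at least $a$. If the path to $v$ is open and unmarked and $v$ is live, then $v$ is the only live vertex joined to $\rho$. By Lemma~\ref{lem:perc}, the means of $\Pi$ therefore sum to at most $\prob[Z=1]/a\le2\eps_m/a$. With~\eqref{eq:kappa},
\[
\sum_v\kappa_v\le Cm^2\eps_m/a+2^{m+2}\big(m\eps_{m'}+m^24^{m+m'}/(q-1)\big).
\]
Choose $m$, then $m'$, then $q$ large, and apply~\eqref{eq:contract}.
\end{proof}

\subsection{Finding Neighbors}

The next two lemmas show that losing track of the neighbors of a subtree is less likely than confusing their arrangement.

\begin{lemma}[Cost of a Swap]\label{lem:swap}
There is $p_*=p_*(g)<b^2(2-b)$ such that $I\le-\ln(1-p_*)$ for all $q$.
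\end{lemma}
\begin{proof}
Give all edges length $g$. Take a vertex $o$ whose grandchildren are paired as $12|34$ in $T$ and as $13|24$ in $T'$, the trees being otherwise equal. Call the two edges below $o$ \emph{central}. Exchanging subtrees $2$ and $3$ exchanges the two laws. By convexity their Chernoff information is attained at $s=1/2$, so it is minus the logarithm of the affinity $\sum\sqrt{PP'}$.

Five branches are attached to the central edges: four lead down, and one leads up from $o$. Mark a branch if its point of attachment is joined through it to an observed vertex. As the height and depth of $o$ grow, the marking probabilities tend to $b$. Reveal the marks and the partition of the marked branches induced by the open central edges. The data can be simulated from this in the same way under $T$ and $T'$, so the affinity can only decrease.

The two laws of the partition agree unless the marks include one of the pairs $12,34,13,24$. If the marked set is exactly such a pair, their affinity is $\theta$. It is always at least $\theta^2$. In the limit, one minus the affinity is thus at most
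\[
p_*=4b^2(1-b)^3(1-\theta)+\big[4b^3(1-b)^2+4b^3(1-b)+b^4\big](1-\theta^2).
\]
Substituting $\theta=1/(2-b)$ gives $b^2(2-b)-p_*=b^4(7-9b+3b^2)/(2-b)^2>0$.
\end{proof}

We use constants $\delta>0$ and $t\ge3$. Two complete binary trees of equal height, on disjoint sets of leaves, are \emph{linked} if some fixed entry in the root list of one and some fixed entry in the root list of the other agree at $\delta k$ or more sites. A vertex of height at least $t$ is \emph{cohesive} if any two siblings among the $2^t$ subtrees $t$ levels below it are connected by a chain of links through those subtrees. Let $D\ge\max\{t,4\}$ be an integer with $\theta_+^D\le1/q$.

\begin{lemma}[Links]\label{lem:link}
One can choose $t,\ell,\delta$, depending only on $g$, so that the following hold for large $q$.
\begin{enumerate}
\item[(a)] A true vertex of height at least $t$ fails to be cohesive with probability $O(e^{-Ik})$.
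\item[(b)] Let $A$ be a fixed complete binary tree on some of the leaves. Let $A^+$ be the true subtree rooted $D$ levels above their last common ancestor. Let $B$ be a tree on leaves outside $A^+$, possibly chosen using the data outside $A^+$. Then $A$ and $B$ are linked with probability at most $16^\ell q^{-\delta k/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Divide the $2^t$ subtrees into two classes that separate a pair of siblings, with parent $x$. A site is \emph{crossing} if list entries from different classes are joined. To bound its probability from below, we may assume that all $\theta_e=\theta$ and that each subtree root is joined to its list with probability exactly $a$. By monotonicity and Lemma~\ref{lem:est}, this costs at most $2^t\eps_\ell$.

Now $x$ reaches the list of each sibling with probability $b$. It reaches another list through its parent with probability $u$, the $(t-1)$-th iterate of~\eqref{eq:up} at $0$. The site is crossing if both siblings are reached. It is also crossing if a list is reached through the parent and only the sibling in the opposite class is reached. These events have total probability at least $b^2+b(1-b)u$, which tends to $b^2(2-b)$ as $t\to\infty$. Choose $t$ and then $\ell$ so that sites are crossing with probability at least some $p>p_*$.

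For small $\delta'$, the binomial tail bound shows that fewer than $\delta'k$ sites are crossing with probability at most $(1-p_*)^k\le e^{-Ik}$. Otherwise some link connects the two classes, provided $\delta=\delta'4^{-t}16^{-\ell}$. Take a union bound over the divisions.

(b) Condition on the data outside $A^+$. If one of the $D$ edges above the common ancestor is closed, each entry for $A$ is uniform. So two given entries agree with probability at most $\theta_+^D+1/q\le2/q$, independently over sites. They agree at $\delta k$ or more sites with probability at most $2^k(2/q)^{\delta k}\le q^{-\delta k/2}$.
\end{proof}

\subsection{Reconstruction Algorithm}

By Theorem~\ref{thm:const}, $I>0$ for large $q$. Fix $0<\lambda'<\lambda<I$, and integers $R$ and $r\ge\ell$ to be chosen. Stage $j$ of the algorithm starts with disjoint complete binary trees of height $j$, called \emph{units}. A complete binary tree built from $2^i$ units has \emph{rank} $i$. To choose the sibling of a unit, we look $R$ levels up and about $r$ levels down.

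\paragraph{Candidates.}
Let $\ccal_0$ be the set of units. For $i<R$, form the graph of links on $\ccal_i$, and ignore components that involve more than $2^{D(i+1)}$ units. Let $\ccal_{i+1}$ consist of all trees obtained by putting a new root above two disjoint members of one remaining component. By induction each unit lies in boundedly many members of $\ccal_i$. So there are $O(n)$ candidates, whatever the data.

\paragraph{Fit test.}
Let $j_0$ be the largest multiple of $\ell$ not exceeding $\max\{j-r,0\}$. The \emph{observations} of a unit are the estimates at its vertices of height $j_0$. Let $\hat P$ be the joint empirical law of all observations, averaged over permutations of $[q]$; we use the same symbol for its marginals. A \emph{model} for $T\in\ccal_R$ is a relaxed phylogeny with the topology of $T$ above height $j_0$. If $j_0=0$, we require it to be a phylogeny.

The test accepts $T$ if some model has leaf law $P$ with $\KL(\hat P\|P)\le\lambda'$. It rejects $T$ if none has $\KL(\hat P\|P)\le\lambda$. In between it may do either. Models have bounded size and their probabilities are bounded below, so a search over a fixed finite grid of parameters implements such a test.

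\paragraph{Admissible trees.}
A tree $T\in\ccal_R$ containing the unit $u$ is \emph{admissible for $u$} if it passes the fit test and satisfies the following.
\begin{enumerate}
\item[(A1)] For $i\le R-D$, sibling subtrees of $T$ of rank $i$ are connected by a chain of links through rank-$i$ subtrees of $T$.
\item[(A2)] For $i\le R-D$, every member of $\ccal_i$ linked to a rank-$i$ subtree $A$ of $T$ meets the rank-$(i+D)$ subtree of $T$ containing $A$.
\item[(A3)] For $i\le R/D$, every member of $\ccal_i$ containing $u$ has all its units in the rank-$Di$ subtree of $T$ containing $u$.
\end{enumerate}

\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{13.5cm}\small
\textbf{Algorithm.} Start with the leaves as units. For $j=0,\dots,h-DR$:
\begin{enumerate}
\item \textbf{Candidates.} Compute $\ccal_0,\dots,\ccal_R$.
\item \textbf{Proposals.} Each unit proposes to its sibling in its lexicographically first admissible tree, if it has one.
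\item \textbf{Cherries.} Merge the pairs that propose to each other into the units of the next stage. Set the other units aside.
\end{enumerate}
If the final units cover all leaves, resolve each quartet of them by maximizing the empirical product $c_{12}c_{34}$ for their root estimates, and output the resulting tree. If they do not, or if the quartets are incompatible, output any binary tree containing all units ever formed.
\end{minipage}}
\caption{The algorithm. It runs in polynomial time.}
\end{figure}

The analysis rests on the following deterministic statement, proved in Section~\ref{sec:unique}.

\begin{proposition}[Unique Sibling]\label{prop:unique}
For large $q$ and every $\lambda<I$ there are $R,r$ with the following property. If $T$ and $T'$ are admissible for $u$, and all vertices of height at least $t$ in the units of $T$ are cohesive, then $u$ has the same sibling in $T$ and $T'$.
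\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
When $\alpha<1/I$ the algorithm makes mistakes, and we must show that they do not spread. Fix $j\le h-DR$ and a true subtree $X$ of height $j+DR$. The \emph{outside run} is the run of stages $0,\dots,j$ on the leaves outside $X$ alone.

For $j'\le j$ and $i\le R$, a tree is \emph{local} (at stage $j'$ and rank $i$) if it is built from $2^i$ true subtrees of height $j'$, all below one vertex of $X$ of height $j'+Di$. There are $O(n)$ local trees for each stage and rank. If $A$ is local and $i<R$, then $A^+\subseteq X$. Call $X$ \emph{good} if:
\begin{enumerate}
\item[(G1)] all its vertices of height at least $t$ are cohesive;
\item[(G2)] for $j'\le j$, all its subtrees of height $j'+R$ pass the fit test of stage $j'$;
\item[(G3)] for each stage $j'\le j$ and rank $i<R$, no local tree $A$ is linked to a local tree disjoint from $A^+$, or to a candidate of the outside run.
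\end{enumerate}
We bound the failure of (G1) and (G3) by Lemma~\ref{lem:link}. For (G2) we use~\eqref{eq:types}, noting that averaging over permutations only decreases the relative entropy. With $C_0=10/\delta$ and $\alpha\ge C_0/\ln q$ we have $q^{-\delta k/2}\le n^{-5}$, so
\begin{equation}\label{eq:good}
\prob[X\text{ is not good}]\le2^jk^{O(1)}e^{-\lambda'k}+O(n^{-2}).
\end{equation}

Let $X$ be good. We show by induction on the stage and the rank that the candidates of the full run are those of the outside run together with a family of local trees. This family includes all true subtrees of $X$ of that rank.

Suppose this holds at rank $i<R$. By (G3) there is no link between the two families, and each component of local trees lies in a true subtree of rank $D(i+1)$. So no such component is ignored, and the trees formed from it are local. By (G1), true siblings lie in one component. This proves the claim at rank $i+1$.

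At the end of the stage, the units outside $X$ make the same proposals as in the outside run. For a unit $u$ in $X$, the true rank-$R$ subtree containing $u$ is admissible: (G2) gives the fit, (G1) gives (A1), (G3) gives (A2), and locality gives (A3). By Proposition~\ref{prop:unique}, $u$ proposes to its true sibling. This completes the induction, and shows that all subtrees of $X$ of height $j+1$ become units.

There are $n2^{-j-1}$ true clades of height $j+1$. Multiply by~\eqref{eq:good}, sum over $j$, and add the $O(1)$ highest clades. The expected loss is at most $n^{1-\alpha\lambda'+o(1)}+O(1)$. Taking $\lambda'$ close to $I$ proves (b).

For (a), note that $\alpha>1/I\ge1/(2f)\ge C_0/\ln q$ for large $q$. Take $\lambda'>1/\alpha$. By~\eqref{eq:good}, the whole tree is good with probability $1-o(1)$. The final units are then the boundedly many true subtrees of their height. By Lemma~\ref{lem:est}, \eqref{eq:four} and Chebyshev's inequality, all their quartets are resolved correctly with probability $1-o(1)$.
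\end{proof}

\subsection{Uniqueness of the Sibling}\label{sec:unique}

Suppose that $T,T'$ satisfy the hypotheses of Proposition~\ref{prop:unique} but give $u$ different siblings. Fix models for them, with parameters $\theta_e,\theta'_e$ and leaf laws $P,P'$, such that $\KL(\hat P\|P)\le\lambda$ and $\KL(\hat P\|P')\le\lambda$. We turn these models into a pair that contradicts the definition of $I$. This requires finding a common leaf set, revealing the root, and removing the noise at the leaves. Constants may now depend on $q,f,g$, but not on $R$ or $r$ unless stated.

Let $V_i$ and $V_i'$ be the sets of units in the rank-$i$ subtrees of $T$ and $T'$ containing $u$.

\begin{lemma}[Revealing a Common Root]\label{lem:top}
For every $\eps>0$ there is $R$, independent of $r$, such that for some $1\le m<R$ the following holds. We have $V_m=V'_m$, and the two models restricted to this subtree, with its root state observed, have laws $Q,Q'$ with $\Ch(Q,Q')\le\lambda+\eps$.
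\end{lemma}

Inside the units of $V_m$ the two models have the same edges.

\begin{lemma}[Deep Parameters Are Close]\label{lem:l2}
We have $\sum(\theta_e-\theta'_e)^2\le K$ for a constant $K$. The sum is over all model edges inside the units of $V_m$, other than the two top edges of each unit.
\end{lemma}

\begin{lemma}[Removing the Noise]\label{lem:bottom}
For every $\eps>0$ and $R$ there is $r$ such that $\Ch(Q,Q')\ge I-\eps$.
\end{lemma}

For $2\eps<I-\lambda$, Lemmas~\ref{lem:top} and~\ref{lem:bottom} contradict each other. This proves Proposition~\ref{prop:unique}.

In the proofs, $\KL(B)$ denotes $\KL(\hat P\|P)$ restricted to the observations in $B$, and $\KL'(B)$ is the analogue for $P'$. Both increase with $B$. All these laws are invariant under permutations of $[q]$, so $\KL(B)$ is also the relative entropy of the patterns. If $V$ is a clade of $T$ disjoint from $B$, their patterns are independent under $P$, whence
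\begin{equation}\label{eq:super}
\KL(V\cup B)\ge\KL(V)+\KL(B).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $\gamma>0$ be small and let $R=D^{4\lceil2\lambda/\gamma\rceil}$. By the pigeonhole principle there is $i_0\ge1$ such that, with $i_s=D^si_0$, we have $i_4\le R$ and
\begin{equation}\label{eq:flat}
\KL(V_{i_4})-\KL(V_{i_0})\le\gamma,\qquad\KL'(V'_{i_4})-\KL'(V'_{i_0})\le\gamma .
\end{equation}
By (A3), $V_i'\subseteq V_{Di}$ and $V_i\subseteq V'_{Di}$ for $Di\le R$. So the set $Y=(V_{i_4}\setminus V_{i_0})\cap(V'_{i_4}\setminus V'_{i_0})$ contains both $V_{i_3}\setminus V_{i_1}$ and $V'_{i_3}\setminus V'_{i_1}$. By~\eqref{eq:super} and Pinsker's inequality, $P$ and $P'$ are within $\sqrt{2\gamma}$ in total variation on $Y$.

For small $\gamma$, this gives the following.
\begin{itemize}
\item[($*$)] Four disjoint common subtrees in $Y$, within graph distance $6D+6$ of each other in one of the two trees, have the same split in both.
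\end{itemize}
Indeed, say that they are close in $T$ and split there as $12|34$. By Lemma~\ref{lem:est} and~\eqref{eq:four}, $c_{12}c_{34}$ exceeds the other two products by a positive constant under $P$. With a different split in $T'$, it would equal one of them under $P'$.

\emph{Step 1: common subtrees.} Write $H_m=V_{m+1}\setminus V_m$. We claim that, for $i_1\le m<i_3$, every subtree of $T$ in $H_m$ of rank at most $m-D$ is a subtree of $T'$. This is clear at rank $0$. Assume it at rank $i<m-D$, and let $W\subseteq H_m$ be a subtree of $T$ of rank $i+D$. It is partitioned into common subtrees of rank $i$. By (A2) for $T$, any rank-$i$ subtree of $T'$ linked to one of these meets $W$, and hence is one of them. By (A1) for $T'$, they are therefore paired among themselves in $T'$. If $A,B$ were siblings in $T$ but not in $T'$, then $A$, $B$ and their two siblings in $T'$ would violate ($*$). This proves the claim. It also holds with $T$ and $T'$ exchanged.

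Each unit of such an $H_m$ thus lies in a subtree of $T'$ of rank $m-D$ that avoids $u$. Hence $H_m\cap V'_{m-D}=\emptyset$. Together with $V'_{i_2}\subseteq V_{i_3}$, and by symmetry, this gives
\begin{equation}\label{eq:inter}
V'_i\subseteq V_{i+D}\quad\text{and}\quad V_i\subseteq V'_{i+D}\qquad(i_1\le i\le i_2).
\end{equation}

\emph{Step 2: common clades containing $u$.} Put $p=i_1$ and $p'=p+2D+3\le i_2$. Divide $B=V_{p'}\setminus V_p$ into subtrees of $T$ of rank $p-D$. These are common by Step 1. By ($*$), $T$ and $T'$ induce the same unrooted tree on them.

Let $p+D\le i\le p+D+3$. By~\eqref{eq:inter}, $V_p\subseteq V'_i\subseteq V_{p'}$. So $V'_i\setminus V_p$ is one side of a split of the induced tree, and it has $2^i-2^p$ units. In terms of $T$, a side of a split is one of the following:
\begin{itemize}
\item a clade contained in $B$, whose size is a power of two;
\item a set $V_{i'}\setminus V_p$ with $p<i'<p'$;
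\item the complement in $B$ of one of these, whose size is at least $2^{p'-1}-2^p$.
\end{itemize}
Comparing sizes gives $V'_i=V_i$. We take $m=p+D+2$. Then $V_m$, $H_{m-2}$, $H_{m-1}$ and $H_m$ are clades of both trees, in the same relative positions.

\emph{Step 3: the root state.} Let $v$ be the root of $V_m$. Let $z_1,z_2,z_3$ be the root estimates of $H_{m-2},H_{m-1},H_m$, computed along $T$. In both trees, the three paths between these clades meet at $v$. So the correlation $\zeta$ of $z_3$ with $\sigma_v$ under $P$ satisfies $\zeta^2=c_{13}c_{23}/c_{12}$, and likewise for $\zeta'$ under $P'$. The $c_{ij}$ are bounded below under $P$ and change by $O(\sqrt\gamma)$ under $P'$. Since $\zeta\ge\eta\theta^2$ and $\zeta'\ge-1/(q-1)$ with $q$ large, we get $|\zeta-\zeta'|=O(\sqrt\gamma)$.

Let $y$ be the observations in $V_m$, and let $\mu_y,\mu'_y$ be the posteriors of $\sigma_v$ in the two models. Given $y$, the law of $z_3$ is $U+\zeta(\mu_y-U)$ under $P$ and $U+\zeta'(\mu'_y-U)$ under $P'$. By~\eqref{eq:flat}, the chain rule and Pinsker's inequality, both are within $O(\sqrt\gamma)$ of its conditional law under $\hat P$, on average over $y\sim\hat P$. Hence $\E_{\hat P}\|\mu_y-\mu'_y\|_1=O(\sqrt\gamma)$. As $\mu'_y\ge(1-\theta_+)^2/q^3$, also $\E_{\hat P}\KL(\mu_y\|\mu'_y)=O(\sqrt\gamma)$.

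The law $\nu(x,y)=\hat P(y)\mu_y(x)$ therefore has $\KL(\nu\|Q)\le\lambda$ and $\KL(\nu\|Q')\le\lambda+O(\sqrt\gamma)$. By Jensen's inequality, for every $s\in[0,1]$,
\[
-\ln\sum Q^{1-s}Q'^s\le(1-s)\KL(\nu\|Q)+s\,\KL(\nu\|Q').
\]
Taking $\gamma$ small finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
Count heights from $j_0$. For a vertex $v$ of height at least $2$ in one of the units, let $\Sigma_v$ be the sum of $(\theta_e-\theta_e')^2$ over the four edges from its children to its grandchildren. We must bound $\sum_v\Sigma_v$. Write $\KL(v)$ for the value of $\KL$ on the clade of $v$. By~\eqref{eq:super}, these values sum to at most $\lambda$ at each height, and the same holds for $\KL'$.

Suppose $v$ has height less than $\ell+t$. The correlations between observations below $v$ are bounded below. They determine the four parameters, through~\eqref{eq:four} for internal edges and through $\theta_e^2=c_{12}c_{13}/c_{23}$ for pendant ones. By Pinsker's inequality, $\Sigma_v=O(\KL(v)+\KL'(v))$. So these vertices contribute $O(1)$ in total.

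For higher $v$, let $W$ be the set of its descendants $t$ levels down, and let $y_w$ be the observations below $w$. On the observations below $v$, define
\[
\tilde P(y)=P(y)\prod_{w\in W}\frac{\hat P(y_w)}{P(y_w)},\qquad
d_v=\KL(\hat P\|\tilde P)=\KL(v)-\sum_{w\in W}\KL(w).
\]
Each ratio depends only on the pattern of $y_w$, so it has mean $1$ given $\sigma_w$. Thus $\tilde P$ is the law obtained from $P$ by replacing the channels from $\sigma_w$ to $y_w$ with other permutation-symmetric channels. In particular~\eqref{eq:four} holds under $\tilde P$, with the same parameters above $W$. Define $\tilde P'$ and $d'_v$ likewise. Summing over heights telescopes, giving $\sum_v(d_v+d'_v)\le2t\lambda$.

It remains to show that $\Sigma_v=O(d_v+d'_v)$. We may assume that $d_v+d'_v$ is below a small constant. Since $v$ is cohesive, each $w\in W$ has a list entry $z_w$ that agrees with an entry for another member of $W$ with $\hat P$-probability at least $\delta$. These entries are functions of the observations, since $w$ has height at least $\ell$. Under $\tilde P$ the same event has probability at least $3\delta/4$. So, for large $q$, the strength of $z_w$ under $\tilde P$ is at least $\delta/2$ in absolute value, and all correlations among the $z_w$ are bounded away from zero. They change by $O(\sqrt{d_v+d_v'})$ under $\tilde P'$. As $t\ge3$, each of the four edges is the internal path of a quartet in $W$. The bound now follows from~\eqref{eq:four}.
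\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bottom}]
The two trees on $V_m$ have different topologies, so for $j_0=0$ the claim holds by the definition of $I$. Let $j_0>0$. The restricted models then have height greater than $r$, and their topologies coincide below depth $m$. Write $\rho$ for their root, $y$ for their leaf states, and $\E,\E'$ for expectations under them.

For $d>m$, let $\Lambda_d$ be the likelihood ratio of the second model to the first, for $\sigma_\rho$ and all states at depths $m+1,\dots,d$. This is a martingale under the first model. Each edge below depth $m+1$ multiplies $\E\Lambda_d^2$ and $\E\Lambda_d^{-1}$ by $1+O((\theta_e-\theta'_e)^2)$. By Lemma~\ref{lem:l2}, there is $K'$, depending on $R$ but not on $r$, such that
\begin{equation}\label{eq:chi}
\E\Lambda_d^2\le K'\quad\text{and}\quad\E\Lambda_d^{-1}\le K'
\end{equation}
for all $d$, down to and including the leaves.

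Fix $\gamma>0$. Condition on $\sigma_\rho$ and on some observations below depth $d$. The law of the states down to depth $d$ is then proportional to their prior given $\sigma_\rho$, times the posteriors at the depth-$d$ vertices, each computed in its own subtree. The prior is bounded below in terms of $d$, so this law is a Lipschitz function of those posteriors. By Proposition~\ref{prop:noise} there is $F(d)>d$, not depending on the models, such that
\[
\E\big|\E[\Lambda_d\mid\sigma_\rho,\sigma_{(F(d))}]-\E[\Lambda_d\mid\sigma_\rho,y]\big|\le\gamma
\]
whenever the height exceeds $F(d)$. Starting from $R+1$, iterate $F$ a total of $\lceil K'/\gamma^2\rceil$ times, and take $r$ larger than the last iterate. Martingale increments are orthogonal, so some consecutive iterates $d$ and $d'=F(d)$ satisfy $\E(\Lambda_{d'}-\Lambda_d)^2\le\gamma^2$. Put
\[
\Lambda=\E[\Lambda_{d'}\mid\sigma_\rho,\sigma_{(d')}],\qquad\Psi=\E[\Lambda_d\mid\sigma_\rho,y].
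\]
Then $\E|\Lambda-\Psi|\le2\gamma$, and $\Lambda$ satisfies~\eqref{eq:chi} by Jensen's inequality.

Cutting the two models at depth $d'$ gives two members of $\HY$ with different topologies. Their likelihood ratio, with the root observed, is $\Lambda$. So for some $s\in[0,1]$,
\[
\E\Lambda^s=\E'\Lambda^{s-1}\le e^{-I}.
\]
Let $[x]$ denote $x$ clipped to $[1/M,M]$. By~\eqref{eq:chi} and Markov's inequality, replacing $\Lambda$ with $[\Lambda]$ increases each of these expectations by at most $K'/M$. The functions $[x]^s$ and $[x]^{s-1}$ are bounded by $M$ and are $M^2$-Lipschitz. So replacing $[\Lambda]$ with $[\Psi]$ changes the first expectation by at most $2M^2\gamma$. By~\eqref{eq:chi} and Cauchy-Schwarz, it changes the second by at most $(2K'M^3\gamma)^{1/2}$. Since $\Psi$ is a function of $(\sigma_\rho,y)$, H\"older's inequality gives
\[
\sum Q^{1-s}Q'^s\le\big(\E[\Psi]^s\big)^{1-s}\big(\E'[\Psi]^{s-1}\big)^s\le e^{-I}+K'/M+2M^2\gamma+(2K'M^3\gamma)^{1/2}.
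\]
Choose $M$ large and then $\gamma$ small.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b), we find linearly many independent copies of a nearly hardest test. Fix $\gamma>0$ and a pair $T,T'$ in the definition of $I$, of height $h_0$, with Chernoff information at most $I+\gamma$. A small enough change of lengths alters each single-site probability by a factor of at most $e^\gamma$. A random phylogeny of height $h_0$ lies that close to $T$ with positive probability, and likewise for $T'$. By Chernoff's theorem, the Bayes error $p$ for its rooted topology, given the sequences at its root and leaves, satisfies
\[
p\ge e^{-(I+2\gamma+o(1))k}.
\]
By symmetry, the error conditional on the root sequence is $p$ for every root sequence.

Now take a random phylogeny with $n$ leaves. Reveal the leaf sets of its $N=n2^{-h_0}$ subtrees of height $h_0$, the tree above them, and the sequences at their roots. The $N$ subtrees, together with their data, are conditionally independent. For each of them, the output tree contains all the clades of at most one complete rooted topology, because two different ones have incompatible clades. So the expected loss is at least $Np$, and the probability of zero loss is at most $(1-p)^N$. Letting $\gamma\to0$ proves (a) and (b).

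For (c), note that there are at most $q^k=o(n)$ distinct sequences. Fix $M>L\ge2$, and call a leaf \emph{rare} if its sequence occurs fewer than $M$ times. There are $o(n)$ rare leaves. The posterior is invariant under exchanging leaves with equal sequences.

Let $S$ be a set of leaves with $2\le|S|\le L$, containing a leaf $x$ that is not rare. Replacing $x$ with a leaf outside $S$ that has the same sequence gives at least $M-L$ sets. All have the same posterior probability of being a clade as $S$. They have equal size and share a leaf, so at most one is a clade. Thus $S$ is a clade with posterior probability at most $1/(M-L)$.

The splits of the output have at most $2n$ sides with two or more leaves. At most $L$ sides of size at most $L$ contain any given leaf, so only $o(n)$ of them consist of rare leaves. The true tree has at most $2n/L$ clades of size greater than $L$. The expected number of correct splits is therefore at most $2n/L+2n/(M-L)+o(n)$. Let $M$ and then $L$ tend to infinity.
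\end{proof}

\section{Value of the Constant}\label{sec:const}

This section uses only Lemmas~\ref{lem:perc}--\ref{lem:swap}. Note that $3-2b=2e^g-1$. The lower bound refines the four-connection event used by Mossel and Steel~\cite{MS}.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{Upper bounds.} Use the pair from Lemma~\ref{lem:swap}, now with central edges of length $f$. The two laws can be coupled to agree when both central edges are open, so $I\le2f$.

For the finer bound, consider the far endpoint of the first edge of each of the five branches. Call it live if it is joined to an observed vertex without using that edge. In the limit this has probability $a$. Reveal the set of live endpoints and its partition into clusters. As before, this can only decrease the affinity, and the resulting laws $p,p'$ do not depend on $q$.

One minus the affinity is $\frac12\sum(\sqrt p-\sqrt{p'})^2$. At $f=0$ the two laws coincide and give positive mass to every outcome with at most one non-singleton class. Such outcomes therefore contribute $O(f^2)$. The other outcomes require a closed central edge, two connections on its lower side, and at least two out of three on its upper side. Under either law they have total probability $2fb^2(3b^2-2b^3)+O(f^2)$. Hence $I\le2fb^4(3-2b)+O(f^2)$ for all $q$.

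\emph{Lower bounds.} Let $T,T'$ have different topologies, and write $P,P'$ for $P_T^\bullet,P_{T'}^\bullet$. Suppose that for every such pair we find an event $E$ with $P(E)\ge p$ and $P'(E)=O(1/q)$, uniformly in the pair. Exchanging the trees gives an event $E'$, and by Cauchy-Schwarz,
\[
\sum\sqrt{PP'}\le\sqrt{P'(E)}+\sqrt{P(E')}+\sqrt{(1-P(E))(1-P'(E'))}\le1-p+O(q^{-1/2}).
\]
Then $\liminf_qI\ge p$. So it suffices to construct $E$.

Take the greatest height at which the two trees have the same subtrees, and call these subtrees \emph{blocks}. Some blocks $A,B$ are siblings in $T'$ but not in $T$. Consider the root lists of the blocks within distance $L$ of $A$ or $B$ in $T$, and regard $\sigma_\rho$ as one more list. Let $E_{AB}$ be the event that there are distinct states $z\in S_A$ and $z'\in S_B$, each of which also occurs in a second list. In $T'$, every cluster that leaves $A$ or $B$ contains their common parent. So $E_{AB}$ requires entries in different clusters to agree, and $P'(E_{AB})=O(1/q)$ for fixed $L,\ell$.

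We compute under $P$ up to errors that vanish, uniformly in the pair, as $q\to\infty$, then $\ell\to\infty$, then $L\to\infty$. Let $\tau\ge2f$ be the length of the path in $T$ between the parents of $A$ and $B$. The event $E_{AB}$ occurs if this path has a closed edge and each parent is joined to the lists of both its children. So $P(E_{AB})\ge b^4(1-e^{-\tau})$, which proves the first lower bound.

Now let $f$ be small. If some choice of $A,B$ has $\tau\ge7f$, this bound already exceeds $6fb^4\ge2fb^4(3-2b)$. Otherwise every such path has two, four or six edges, and each of its edges is the only closed one with probability at least $(1-O(f))f$. Apart from $A$ and $B$, each vertex of the path has one further branch. By Lemma~\ref{lem:perc} and~\eqref{eq:up}, the vertex reaches a list through that branch with probability at least $b$. (If the vertex is the root, it is itself observed.)

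Suppose some such path has at least four edges. Closing one edge leaves at least two vertices on one side, so
\[
P(E_{AB})\ge(1-O(f))\,4f\cdot b^2\cdot b\cdot b(2-b)\ge(1-O(f))\,2fb^4(3-2b).
\]
In the remaining case all such paths have two edges. Then $T$ contains a subtree $((A,A_1),(B,B_1))$, and $A_1,B_1$ must be siblings in $T'$. Take $E=E_{AB}\cup E_{A_1B_1}$. This event occurs if exactly one edge of the path is closed, both lists below that edge are reached, and at least two of the three branches on its other side reach a list. Hence $P(E)\ge(1-O(f))\,2fb^2(3b^2-2b^3)$, which matches the upper bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{CT} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
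\bibitem{DMR} C.~Daskalakis, E.~Mossel and S.~Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
\bibitem{H} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.
\bibitem{Lee} H.~Lee. Robust reconstruction on trees with a growing alphabet. arXiv:2609.33263.
\bibitem{MHR} R.~Mihaescu, C.~Hill and S.~Rao. Fast phylogeny reconstruction through learning of ancestral sequences. arXiv:0812.1587.
\bibitem{M01} E.~Mossel. Reconstruction on trees: beating the second eigenvalue. \emph{Ann. Appl. Probab.} 11, 2001.
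\bibitem{M04} E.~Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem{MRS} E.~Mossel, S.~Roch and A.~Sly. On the inference of large phylogenies with long branches: How long is too long? \emph{Bull. Math. Biol.} 73, 2011. arXiv:1001.3480.
\bibitem{MS} E.~Mossel and M.~Steel. A phase transition for a random cluster model on phylogenetic trees. \emph{Math. Biosci.} 187, 2004.
\bibitem{R10} S.~Roch. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.
\bibitem{RS} S.~Roch and A.~Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields} 169, 2017.
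\bibitem{TATW} V.~Tan, A.~Anandkumar, L.~Tong and A.~Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. arXiv:0905.0940.
\bibitem{YP} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{ZZ} A.~Zhang and H.~Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44, 2016.
\end{thebibliography}

\end{document}
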